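\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\Col}{\mathcal C}
\newcommand{\Row}{\mathcal R}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\begin{center}
{\LARGE\textbf{A system of dual quaternion matrix equations:\\[1mm] prescribed ranks and higher orders}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quotation}
\noindent\textbf{Abstract:}
We give necessary and sufficient conditions, in terms of ranks of quaternion matrices, for the dual quaternion system $(AX,XC)=(B,D)$ to have a solution with prescribed rank and prescribed appreciable rank. Over $\HH[\epsilon]/(\epsilon^p)$, for every $p$, we show that consistency is equivalent to $AD=BC$ and $p+1$ rank equalities, none of which can be omitted, and we give the general solution. For fixed $p$ and rational data, deciding whether some solution has a given Smith form is in RP if $p\le4$ and NP-hard under Turing reductions if $p\ge5$. Deciding whether some solution has rank at most $t$ is in RP if $p\le5$ and NP-hard if $p\ge6$. A numerical example illustrates the rank conditions.

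\medskip
\noindent\textbf{Keywords:} Dual quaternion; Matrix equation; Rank; Smith form; General solution
\end{quotation}

\section{\textbf{Introduction}}

Quaternions go back to Hamilton \cite{Ham}, and Clifford \cite{Cli} obtained the dual quaternions by adjoining a central element $\epsilon$ with $\epsilon^2=0$. A dual quaternion can record a rotation together with a translation, which explains its use in problems such as hand-eye calibration \cite{Dan}. The relation $\epsilon^p=0$ gives a larger algebra $\HH_p$, whose elements record the first $p$ Taylor coefficients of a quaternion function. We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}AX=B,\\ XC=D\end{array}\right.
\end{equation}
over these algebras.

For complex matrices, Penrose \cite{Pen} gave the general solution of \eqref{sys}, Khatri and Mitra \cite{KM} found the Hermitian solutions, and Mitra \cite{Mit} determined the ranks of the solutions. Zhang and Wang \cite{ZW} studied extremal ranks of structured quaternion solutions. The work closest to ours is that of Xie and Wang \cite{XW}. They characterized the consistency of \eqref{sys} over the dual quaternions by $AD=BC$ and seven rank equalities, and they found the general solution. Later, Chen et al.\ \cite{CWX} solved $AXB=C$, and Wu et al.\ \cite{WZZL} solved the larger system $(AX,CXD,FXG)=(B,E,H)$. These solvability theorems assume $\epsilon^2=0$ and do not say which ranks the solutions have.

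A dual quaternion matrix has both a rank and an appreciable rank \cite{QL}. Mitra's formula does not give the least rank of a solution, and the two ranks cannot always be minimized together (Example \ref{ex}). We strengthen the theorem of Xie and Wang in three ways.
\begin{itemize}
\item Theorem \ref{thA} solves \eqref{sys} over $\HH_p$ for every $p$. For $p=2$ it needs three rank equalities instead of seven.
\item Theorem \ref{thB} determines, for $p=2$, all pairs of ranks attained by solutions. They are the integer points of an explicit polygon.
\item Theorem \ref{thC} locates the orders at which such questions become hard. Unless $\mathrm{NP}=\mathrm{RP}$, the Smith forms of the solutions can be found in randomized polynomial time exactly when $p\le4$, and the least rank exactly when $p\le5$.
\end{itemize}
Minimal rank completion with an arbitrary pattern of unknown entries is known to be hard already over a field (see \cite{Shi}). System \eqref{sys} is easy over a field, so the hardness found here comes from the order $p$.

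Section 2 contains definitions and lemmas. The three theorems and their applications are proved in Section 3. Section 4 gives an example, and Section 5 concludes.

Throughout, $A,B,C,D$ have sizes $m\times n$, $m\times k$, $k\times l$, $n\times l$. For a matrix $M$ over the quaternions $\HH$, we write $r(M)$, $\Col(M)$, $\Row(M)$ and $M^\dagger$ for its rank, right column space, left row space and Moore--Penrose inverse. We put $L_M=I-M^\dagger M$ and $R_M=I-MM^\dagger$. Modules are finitely generated right modules. RP denotes randomized polynomial time with one-sided error.

\section{\textbf{Preliminary}}

We first define the ranks to be studied. We then prove three lemmas over $\HH$ and a finiteness lemma, which is needed only for Theorem \ref{thC}.

\subsection{Dual quaternion matrices of order $p$}

Let $\Lambda=\HH[[\epsilon]]$ with $\epsilon$ central, and let $\HH_p=\Lambda/(\epsilon^p)$. Thus $\HH_2$ is the dual quaternion algebra. Each nonzero element is a unit times a power of $\epsilon$. By pivoting on entries of least order, every matrix $M=\sum M_i\epsilon^i$ over $\Lambda$ or $\HH_p$ can be written as $P_M\Sigma_MQ_M$. Here $P_M,Q_M$ are invertible, and the \emph{Smith form} $\Sigma_M$ is rectangular diagonal with nonzero entries $\epsilon^{\mu_1},\epsilon^{\mu_2},\dots$, where $\mu_1\le\mu_2\le\cdots$.

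\begin{definition}
For $M$ over $\HH_p$ and $1\le j\le p$, put $r_0(M)=0$ and
\[
r_j(M)=r\mat{M_0&&\\ \vdots&\ddots&\\ M_{j-1}&\cdots&M_0},\qquad \rho_j(M)=r_j(M)-r_{j-1}(M),
\]
where the matrix is block Toeplitz. We call $\rho_p(M)$ the \emph{rank} of $M$ and $\rho_1(M)=r(M_0)$ its \emph{appreciable rank}.
\end{definition}

The number $r_j(M)$ is the $\HH$-dimension of the image of $M$ modulo $\epsilon^j$, so it equals $\sum_i\max\{j-\mu_i,0\}$. Hence $\rho_j(M)$ counts the exponents $\mu_i<j$, and $\rho_1,\dots,\rho_p$ determine the Smith form. Also, $\rho_j(M)$ is the least $t$ such that $M\equiv PQ\pmod{\epsilon^j}$ with $P$ having $t$ columns.

For $p=2$ these are the two ranks of Qi and Luo \cite{QL}. In that case block elimination gives $r_2(M)=2r(M_0)+r(R_{M_0}M_1L_{M_0})$. So for $M$ with $n$ rows,
\begin{equation}\label{ind}
\rho_2(M)=r(M_0)+r(\varphi),\quad\text{where $\varphi:\ker M_0\to\HH^n/\Col(M_0)$ is induced by $M_1$.}
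\end{equation}

\subsection{Lemmas on quaternion matrices}

The first lemma is due to Penrose \cite{Pen} and Mitra \cite{Mit} in the complex case.

\begin{lemma}\label{mitra}
Over $\HH$, the system \eqref{sys} is consistent if and only if $R_AB=0$, $DL_C=0$ and $AD=BC$. Its general solution is then $A^\dagger B+L_ADC^\dagger+L_AUR_C$. The ranks of its solutions are exactly the integers $s$ with
\[
r(B)+r(D)-r(AD)\le s\le\min\{n-r(A)+r(B),\ k-r(C)+r(D)\}.
\]
\end{lemma}

\begin{proof}
The first two claims follow by substitution, since a homogeneous solution $W$ equals $L_AWR_C$. In suitable bases the solutions are the matrices $\left[\begin{smallmatrix}X_{11}&X_{12}\\X_{21}&Z\end{smallmatrix}\right]$ with $Z$ arbitrary of size $(n-r(A))\times(k-r(C))$. The block $X_{11}$, the first block row and the first block column have ranks $r(AD)$, $r(B)$ and $r(D)$. Eliminate with $r(AD)$ pivots in $X_{11}$, then with $r(B)-r(AD)$ pivots in $X_{12}$ and $r(D)-r(AD)$ pivots in $X_{21}$. What remains is an arbitrary matrix with $n-r(A)-r(D)+r(AD)$ rows and $k-r(C)-r(B)+r(AD)$ columns.
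\end{proof}

Next we show that the column space and the row space of a solution can be chosen independently.

\begin{lemma}\label{spaces}
Let \eqref{sys} be consistent over $\HH$. Subspaces $\mathcal M\subseteq\HH^n$ and $\mathcal M'\subseteq\HH^{1\times k}$ of the same dimension $s$ are the column space and the row space of one solution if and only if
\[
\Col(D)\subseteq\mathcal M,\quad A\mathcal M=\Col(B),\qquad \Row(B)\subseteq\mathcal M',\quad \mathcal M'C=\Row(D).
\]
\end{lemma}

\begin{proof}
Necessity is clear. Conversely, let the columns of $P$ and the rows of $Q$ be bases of $\mathcal M$ and $\mathcal M'$. Write $D=PD'$ and $B=B'Q$. Then $\Col(B')=\Col(AP)$, $\Row(D')=\Row(QC)$ and $APD'=B'QC$. By Lemma \ref{mitra}, the system $(AP)G=B'$, $G(QC)=D'$ has a solution $G$ of rank $s$. Take $X=PGQ$.
\end{proof}

\begin{lemma}\label{sub}
Let $\mathcal D\subseteq\mathcal E$ and $\mathcal K$ be subspaces of a finite-dimensional space $\mathcal N$, and let $s\ge\dim\mathcal D+\codim(\mathcal D+\mathcal K)$. There is an $s$-dimensional subspace $\mathcal M\supseteq\mathcal D$ with $\mathcal M+\mathcal K=\mathcal N$ and $\dim(\mathcal M\cap\mathcal E)=w$ if and only if
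\[
\max\{\dim\mathcal D,\ s-\codim\mathcal E\}\le w\le\min\{\dim\mathcal E,\ s-\codim(\mathcal E+\mathcal K)\}.
\]
\end{lemma}

\begin{proof}
The space $\mathcal M/(\mathcal M\cap\mathcal E)$ embeds in $\mathcal N/\mathcal E$ and maps onto $\mathcal N/(\mathcal E+\mathcal K)$. Together with $\mathcal D\subseteq\mathcal M\cap\mathcal E\subseteq\mathcal E$, this gives necessity.

Conversely, start from $\mathcal M=\mathcal D$ and enlarge it one dimension at a time. First adjoin $w-\dim\mathcal D$ vectors of $\mathcal E$, taking them outside $\mathcal M+\mathcal K$ as long as possible. After this,
\[
\codim(\mathcal M+\mathcal K)=\max\{\codim(\mathcal D+\mathcal K)-w+\dim\mathcal D,\ \codim(\mathcal E+\mathcal K)\}\le s-w.
\]
Then adjoin $s-w$ vectors, each outside $\mathcal M+\mathcal E$, and also outside $\mathcal M+\mathcal K$ while that subspace is proper. This is possible because $s-w\le\codim\mathcal E$ and $\mathcal N$ is not a union of two proper subspaces. These steps leave $\mathcal M\cap\mathcal E$ unchanged and end with $\mathcal M+\mathcal K=\mathcal N$.
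\end{proof}

\subsection{A finiteness lemma}

Put $\RR_p=\RR[\epsilon]/(\epsilon^p)$. We use two published theorems.

\smallskip
\noindent\textbf{(RS)} (Ringel and Schmidmeier \cite[(0.1)]{RS}.) For $p\le5$ there are, up to isomorphism, only finitely many indecomposable pairs consisting of an $\RR_p$-module and a submodule.

\smallskip
\noindent\textbf{(ZK)} (Zavadskij and Kirichenko \cite{ZK}, on lattices over tiled orders.) Fix finitely many symbols $L_u$ and relations of the form $\epsilon^aL_u\subseteq L_v$, which force some such inclusion for every $u,v$. Suppose that the forced inclusions partially order the symbols $\epsilon^aL_u$, $a\in\mathbb Z$, and that this poset has no full subposet of type
\[
(1,1,1,1),\quad(2,2,2),\quad(1,3,3),\quad(1,2,5),\quad(\mathsf N,4).
\]
Here each type is a disjoint union of mutually incomparable parts, a number denotes a chain of that size, and $\mathsf N$ is the four-element zigzag. Then, up to isomorphism, only finitely many indecomposable families of full $\RR[[\epsilon]]$-lattices $L_u$ in a finite-dimensional $\RR((\epsilon))$-space satisfy the relations.

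\smallskip
Module homomorphisms $\sigma:S\to Q$, with commutative squares as morphisms, are modules over a triangular matrix algebra. Hence they obey the Krull--Schmidt theorem.

\begin{lemma}\label{fin}
Each of the following classes of homomorphisms $\sigma:S\to Q$ of $\HH_p$-modules contains only finitely many indecomposables up to isomorphism:
\begin{enumerate}
\item[(a)] those with $S$ free, when $p\le5$;
\item[(b)] those that factor through a free module, when $p\le4$.
\end{enumerate}
These indecomposables can be given by matrices whose real coordinates lie in one real number field.
\end{lemma}

\begin{proof}
Both classes are closed under direct summands. In Parts 1 and 2 we work over $\RR_p$.

\textbf{Part 1.} Let $N=\sigma(S)$. In case (a), let $\Phi\sigma$ be the pair $N\subseteq Q$. The functor $\Phi$ is full because $S$ is projective. In case (b), let $\Phi\sigma$ be $N$ with the submodules
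\[
O_c=\sigma\{x\in S:\epsilon^{p-c}x=0\},\qquad H_c=N\cap\epsilon^cQ\qquad(0\le c\le p),
\]
and $O_c=H_c=0$ for $p<c\le4$. In a free module, every element killed by $\epsilon^{p-c}$ is divisible by $\epsilon^c$. Therefore
\begin{equation}\label{rel}
O_c\subseteq H_c,\quad \epsilon O_c\subseteq O_{c+1}\subseteq O_c,\quad \epsilon H_c\subseteq H_{c+1}\subseteq H_c,\quad O_0=H_0,\quad O_4=H_4.
\end{equation}

This functor is also full. Let $f:N\to N'$ preserve both filtrations. If $x$ generates a cyclic summand of $S$ of length $a$, then $f\sigma x\in O'_{p-a}$ has a preimage in $S'$ killed by $\epsilon^a$. So $f$ lifts to a map $S\to S'$. The component of $f$ in a summand $\RR_a$ of $Q'$ kills $H_a$, so it is defined on a submodule of $Q/\epsilon^aQ$. It extends to $Q$ because $\RR_a$ is self-injective.

By fullness, $\Phi$ sends an indecomposable to an indecomposable or to zero. If it gives zero, then $\sigma=0$ and $S\oplus Q$ is cyclic. Suppose that $\sigma,\sigma'$ are indecomposable and $\Phi\sigma\cong\Phi\sigma'\ne0$. Lift the isomorphism and its inverse. The composites of the lifts are not nilpotent, so they are invertible, and $\sigma\cong\sigma'$. Thus (a) follows from (RS), and for (b) it remains to treat the filtered modules.

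\textbf{Part 2.} Take preimages of the $O_c,H_c$ under a surjection from a free $\RR[[\epsilon]]$-module onto $N$. They are lattices satisfying \eqref{rel}, and a decomposition of this family decomposes the filtered module. So it suffices to check the hypothesis of (ZK).

Write $O_c^x=\epsilon^aO_c$ and $H_c^x=\epsilon^aH_c$ with $x=2a+c$. A chain of inclusions from an $H$ to an $O$ must pass through $c=0$ or $c=4$. Hence $H_c^x\subseteq O_{c'}^{x'}$ is forced exactly when $x-x'\ge\min\{c+c',8-c-c'\}$. For the other three choices of letters the condition is $x-x'\ge|c-c'|$. The symbols with $c\le1$ form a chain, and so do those with $c\ge3$. Call the remaining symbols central. The symbols incomparable with a central one are
\[
\begin{array}{lll}
\text{for }H_2^x:&O_0^x,\ O_1^{x-1},\ O_3^{x-1},\ O_4^x,&\text{and }O_2^{x-2};\\[1mm]
\text{for }O_2^x:&O_0^x,\ H_1^{x+1},\ H_3^{x+1},\ O_4^x,&\text{and }H_2^{x+2}.
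\end{array}
\]
In each line the fifth symbol is comparable with the first four, which we call the companions. So an antichain with at least three elements consists of one central symbol and one of its companions from each chain. This excludes $(1,1,1,1)$.

A symbol is a companion of at most two central symbols. Hence any pair lies in at most two three-element antichains, which excludes $(1,3,3)$, $(1,2,5)$ and $(\mathsf N,4)$. Finally, $(2,2,2)$ would require two central symbols with the same four companions, and there are none.

\textbf{Part 3.} Let $\sigma$ be indecomposable over $\HH_p$ and lie in class (a) or (b). Over $\RR_p$ it is a sum of members $\sigma_i$ of the finite list just obtained. Since $\HH\otimes_\RR\HH\cong\HH^4$ as a bimodule, $\sigma^{\oplus4}\cong\bigoplus\sigma_i\otimes_\RR\HH$. So $\sigma$ is one of the finitely many indecomposable summands of the maps $\sigma_i\otimes_\RR\HH$.

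In fixed dimensions, the existence of a given number of pairwise nonisomorphic members of the class is a first-order statement about $\RR$. By Tarski's transfer principle, every isomorphism class has a representative with real algebraic coordinates.
\end{proof}

\section{\textbf{The solutions of \eqref{sys}, their ranks, and applications}}

\subsection{Solvability for every order}

Over $\HH_p$, the two equations may be separately solvable and satisfy $AD=BC$ without having a common solution. The obstruction lies in the terms of $AD-BC$ that are lost by truncation. It leads to an equation of the type studied by Roth \cite{Roth}.

\begin{theorem}\label{thA}
Let $A,B,C,D$ be given over $\HH_p$, $p\ge1$, and regard them also as polynomials of degree less than $p$. Set
\[
\Omega=\sum_{a+b\ge p}(A_aD_b-B_aC_b)\,\epsilon^{a+b-p}.
\]
Then the following statements are equivalent.
\begin{enumerate}
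\item The system \eqref{sys} has a solution over $\HH_p$.
\item Over $\HH_p$, we have $AD=BC$, and each of $AX'=B$, $X''C=D$, $YC-AZ=\Omega$ is solvable.
\item $AD=BC$ over $\HH_p$, and
\begin{gather}
r_p\mat{A&B}=r_p(A),\qquad r_p\mat{C\\D}=r_p(C),\label{c1}\\
r_j\mat{A&\Omega\\0&C}=r_j(A)+r_j(C)\qquad(1\le j\le p-1).\label{c2}
\end{gather}
\end{enumerate}
None of the $p+2$ conditions in \textup{(3)} follows from the others.

In the consistent case, take Smith decompositions of $A$ and $C$ over $\Lambda$. Let $\alpha_i$ and $\gamma_h$ be the largest integers not exceeding $p$ such that $\epsilon^{\alpha_i}$ divides column $i$ of $\Sigma_A$ and $\epsilon^{\gamma_h}$ divides row $h$ of $\Sigma_C$. Choose $X',X''$ as in \textup{(2)}. Let $\Theta$ be obtained from $Q_A(X''-X')P_C$ by setting the entries with $\alpha_i<\gamma_h$ to zero. The general solution is
\begin{equation}\label{gen}
X=X'+Q_A^{-1}(\Theta+W)P_C^{-1},\qquad W_{ih}\in\epsilon^{\,p-\min\{\alpha_i,\gamma_h\}}\HH_p.
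\end{equation}
It has exactly $\sum_{i,h}\min\{\alpha_i,\gamma_h\}$ independent quaternion parameters.
\end{theorem}

\begin{proof}
Each statement implies that $AD=BC$ over $\HH_p$ and that $X',X''$ exist. Over $\Lambda$ we then have
\[
AD-BC=\epsilon^p\Omega,\qquad AX'=B+\epsilon^pY,\qquad X''C=D+\epsilon^pZ
\]
for some $Y,Z$. Consequently
\begin{equation}\label{key}
A(X''-X')C=\epsilon^p\Omega',\qquad \Omega'=\Omega+AZ-YC.
\end{equation}

\textbf{Part 1.} If (1) holds, take $X'=X''$. Then $\Omega'=0$, which gives (2). Block elimination gives $(2)\Rightarrow(3)$.

\textbf{Part 2.} Assume (3). Condition \eqref{c2} says that, modulo $\epsilon^j$, the matrix $\Omega$ maps the kernel of $C$ into the image of $A$. The same is then true of $\Omega'$. Put
\[
(\xi_{ih})=Q_A(X''-X')P_C,\qquad(\omega_{ih})=P_A^{-1}\Omega'Q_C^{-1}.
\]
We claim that $\epsilon^{p-\max\{\alpha_i,\gamma_h\}}$ divides $\xi_{ih}$. This is trivial if the maximum is $p$. Otherwise \eqref{key} gives $\epsilon^{\alpha_i+\gamma_h}\xi_{ih}=\epsilon^p\omega_{ih}$. Let $j=\min\{\alpha_i,\gamma_h\}$. Modulo $\epsilon^j$, column $h$ of $\Sigma_C$ and row $i$ of $\Sigma_A$ vanish. Hence $\epsilon^j$ divides $\omega_{ih}$, and the claim follows.

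The claim gives $\Sigma_A\Theta=0$ and $((\xi_{ih})-\Theta)\Sigma_C=0$ over $\HH_p$. So \eqref{gen} with $W=0$ solves \eqref{sys}. The homogeneous equations $\Sigma_AW=0$ and $W\Sigma_C=0$ are exactly the stated conditions on $W$.

\textbf{Part 3.} The scalar data $(A,B,C,D)=(1,0,1,1)$, $(0,1,0,0)$ and $(0,0,0,1)$ violate only $AD=BC$, only the first equality in \eqref{c1}, and only the second, respectively. For $1\le j<p$ take $(\epsilon^j,0,\epsilon^j,\epsilon^{p-1})$. Then $AD=BC$ and \eqref{c1} hold, and $\Omega=\epsilon^{j-1}$. The block matrix in \eqref{c2} has Smith exponents $j-1,j+1$ over $\Lambda$, so \eqref{c2} fails for this $j$ alone.
\end{proof}

\subsection{Dual quaternion solutions with prescribed ranks}

For $p=2$ we have $\Omega=A_1D_1-B_1C_1$, and the criterion can be refined to describe every Smith form that occurs.

\begin{theorem}\label{thB}
Let $A,B,C,D$ be dual quaternion matrices. Set
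\begin{gather*}
\tilde A=\mat{A_0\\R_{A_0}A_1},\qquad \tilde B=\mat{B_0\\R_{A_0}B_1},\qquad F=\mat{B_0\\R_{B_0}B_1},\\
\tilde C=\mat{C_0&C_1L_{C_0}},\qquad \tilde D=\mat{D_0&D_1L_{C_0}},\qquad E=\mat{D_0&D_1L_{D_0}},\\
e=r\mat{\tilde B&\tilde AE},\qquad f=r\mat{\tilde D\\F\tilde C},\qquad \mu=r(R_{B_0}A_0D_1L_{D_0}),
\end{gather*}
and
\begin{align*}
s_-&=r(\tilde B)+r(\tilde D)-r(\tilde A\tilde D),\\
s_+&=\min\{n-r(\tilde A)+r(\tilde B),\ k-r(\tilde C)+r(\tilde D)\},\\
u_-(s)&=\max\{e-r(\tilde B),\ e+r(E)-r(\tilde AE)-s\},\\
v_-(s)&=\max\{f-r(\tilde D),\ f+r(F)-r(F\tilde C)-s\},\\
u_+(s)&=\min\{r(E)-r(\tilde D),\ e+n-r(\tilde A)-s\},\\
v_+(s)&=\min\{r(F)-r(\tilde B),\ f+k-r(\tilde C)-s\},\\
t_-(s)&=s+u_-(s)+v_-(s)-\mu,\\
t_+(s)&=\min\{k-r(C_0)+r(D_0)+u_+(s),\ n-r(A_0)+r(B_0)+v_+(s)\}.
\end{align*}
Then the following statements are equivalent for integers $s,t$.
\begin{enumerate}
\item The system \eqref{sys} has a solution of appreciable rank $s$ and rank $t$.
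\item The conditions of Theorem \ref{thA}\textup{(3)} hold with $p=2$, and
\[
s_-\le s\le s_+,\qquad t_-(s)\le t\le t_+(s).
\]
\end{enumerate}
In the consistent case, the general solution of \eqref{sys} is $X_0+X_1\epsilon$, where
\begin{align*}
X_0&=\tilde A^\dagger\tilde B+L_{\tilde A}\tilde D\tilde C^\dagger+L_{\tilde A}U_0R_{\tilde C},\\
X_1&=A_0^\dagger(B_1-A_1X_0)+L_{A_0}(D_1-X_0C_1)C_0^\dagger+L_{A_0}U_1R_{C_0},
\end{align*}
and $U_0,U_1\in\HH^{n\times k}$ are arbitrary.
\end{theorem}

\begin{proof}
By Theorem \ref{thA} we may assume that \eqref{sys} is consistent. The proof has four parts.

\textbf{Part 1. Separating the two components.} As in \cite{XW}, the system consists of $A_0X_0=B_0$, $X_0C_0=D_0$ and
\begin{equation}\label{x1}
A_0X_1=B_1-A_1X_0,\qquad X_1C_0=D_1-X_0C_1.
\end{equation}
Apply Lemma \ref{mitra} to \eqref{x1}. Its compatibility condition is $A_0D_1-B_0C_1=B_1C_0-A_1D_0$, which follows from $AD=BC$. Its other two conditions show that $X_0$ is the standard part of a solution exactly when
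\begin{equation}\label{x0}
\tilde AX_0=\tilde B,\qquad X_0\tilde C=\tilde D.
\end{equation}
The formulas for $X_0$ and $X_1$ now follow from Lemma \ref{mitra}.

\textbf{Part 2. The standard part.} For a solution of \eqref{x0}, put
\[
s=r(X_0),\qquad u=r\mat{X_0&E}-s,\qquad v=r\mat{X_0\\F}-s.
\]
By Lemma \ref{mitra}, the values of $s$ are the integers in $[s_-,s_+]$. Fix one. We claim that $(u,v)$ takes exactly the integer values in the rectangle
\begin{equation}\label{rect}
[u_-(s),u_+(s)]\times[v_-(s),v_+(s)],
\end{equation}
which is therefore nonempty.

Put $\mathcal N=\{x:\tilde Ax\in\Col(\tilde B)\}$, $\mathcal K=\ker\tilde A$, $\mathcal D=\Col(\tilde D)$ and $\mathcal E=\Col(E)\cap\mathcal N$. We have $\mathcal D\subseteq\mathcal E$, because $\ker C_0\subseteq\ker D_0$ and $\tilde A\tilde D=\tilde B\tilde C$. The map $\tilde A$ identifies $\mathcal N/\mathcal K$ with $\Col(\tilde B)$ and sends $\mathcal E$ onto $\Col(\tilde AE)\cap\Col(\tilde B)$. With codimensions taken in $\mathcal N$, this gives
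\begin{align*}
\dim\mathcal N&=n-r(\tilde A)+r(\tilde B),&\dim\mathcal E&=r(E)-e+r(\tilde B),\\
\codim(\mathcal D+\mathcal K)&=r(\tilde B)-r(\tilde A\tilde D),&\codim(\mathcal E+\mathcal K)&=e-r(\tilde AE).
\end{align*}
The conditions of Lemma \ref{spaces} on $\mathcal M=\Col(X_0)$ are $\mathcal D\subseteq\mathcal M$ and $\mathcal M+\mathcal K=\mathcal N$. Moreover $u=r(E)-\dim(\mathcal M\cap\mathcal E)$. Since $s\ge s_-$, Lemma \ref{sub} applies. It shows that the $s$-dimensional spaces $\mathcal M$ of this kind give exactly the values $u_-(s)\le u\le u_+(s)$.

The same argument for conjugate transposes shows that the admissible row spaces give exactly the values $v_-(s)\le v\le v_+(s)$. By Lemma \ref{spaces}, any two such choices occur together. This proves the claim.

\textbf{Part 3. The infinitesimal part.} Fix $X_0$, and let $\varphi:\ker X_0\to\HH^n/\mathcal M$ be induced by $X_1$. Let $\iota$ be the inclusion of $\ker X_0\cap\Col(C_0)=C_0\ker D_0$ into $\ker X_0$. Let $\pi$ be the projection of $\HH^n/\mathcal M$ onto $\HH^n/(\mathcal M+\ker A_0)$, a space which $A_0$ identifies with $\Col(A_0)/\Col(B_0)$. Thus
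\[
r(\iota)=r(C_0)-r(D_0),\qquad r(\pi)=r(A_0)-r(B_0).
\]

The solutions of \eqref{x1} differ by arbitrary maps $\HH^k/\Col(C_0)\to\ker A_0$. These induce precisely the maps $\psi$ with $\pi\psi=0$ and $\psi\iota=0$. Indeed, such a $\psi$ is defined on the subspace $\operatorname{coker}\iota$ of $\HH^k/\Col(C_0)$, and it can be lifted to $\ker A_0$ and then extended. So $\varphi$ runs through all solutions of a consistent quaternion system that prescribes $\pi\varphi$ and $\varphi\iota$.

For $x\in\ker D_0$ and $y\in\ker X_0$, equations \eqref{x1} give
\[
X_1C_0x\equiv D_1x\pmod{\mathcal M},\qquad A_0X_1y=B_1y.
\]
Since $\Col(D_0)\subseteq\mathcal M$, the first relation yields $r(\varphi\iota)=u$ and $r(\pi\varphi\iota)=\mu$. Since $B_0y=0$, the second shows that $r(\pi\varphi)$ is the rank of $F$ on $\ker X_0$, which is $v$. Apply Lemma \ref{mitra} to $\varphi$, which has size $(n-s)\times(k-s)$, and use \eqref{ind}. The ranks $t$ of the solutions with standard part $X_0$ are exactly the integers with
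\begin{equation}\label{int}
s+u+v-\mu\le t\le\min\{k-r(C_0)+r(D_0)+u,\ n-r(A_0)+r(B_0)+v\}.
\end{equation}

\textbf{Part 4. Taking the union.} For each integer point of \eqref{rect}, the interval \eqref{int} is nonempty and lies in $[t_-(s),t_+(s)]$. Move from $(u_-(s),v_-(s))$ to $(u_+(s),v_+(s))$ by raising one coordinate by one at a time. The first interval begins at $t_-(s)$, the last ends at $t_+(s)$, and the left endpoint rises by one at each step. Hence no integer is missed.
\end{proof}

As a first application we obtain the dual quaternion counterpart of Mitra's formula.

\begin{corollary}\label{ext}
Let \eqref{sys} be consistent over the dual quaternions. In the notation of Theorem \ref{thB}, set $b_1=r(\tilde B)+r(E)-r(\tilde AE)$ and $b_2=r(\tilde D)+r(F)-r(F\tilde C)$.
\begin{enumerate}
\item The least rank of a solution is $e+f-r(\tilde B)-r(\tilde D)-\mu+\max\{b_1,b_2\}$, and the greatest is $t_+(s_-)$.
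\item One solution minimizes both ranks if and only if $\min\{b_1,b_2\}=s_-$.
\item Some solution $X$ satisfies $XYX=X$ for a suitable $Y$ if and only if $t_-(s_+)=s_+$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $b_1=r(\tilde B)+\dim(\Col(E)\cap\ker\tilde A)$, so $s_-\le b_1\le n-r(\tilde A)+r(\tilde B)$. The analogous bounds hold for $b_2$, and hence $\min\{b_1,b_2\}\in[s_-,s_+]$. Now
\[
t_-(s)=e+f-r(\tilde B)-r(\tilde D)-\mu+s+\max\{b_1-s,0\}+\max\{b_2-s,0\}.
\]
This function decreases strictly up to $\min\{b_1,b_2\}$ and does not decrease afterwards, while $t_+$ is nonincreasing. This proves (1) and (2). By the Smith form, $XYX=X$ is solvable exactly when $\rho_1(X)=\rho_2(X)$. On $[s_-,s_+]$ the function $t_-(s)-s$ is nonnegative and nonincreasing, which gives (3).
\end{proof}

For $\eta\in\{\mathbf i,\mathbf j,\mathbf k\}$, put $M^{\eta*}=-\eta M^*\eta$, where $*$ is the coefficientwise conjugate transpose. The averaging argument used in \cite{XW} now applies at every order, without the assumption $B=B^{\eta*}$ made there.

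\begin{corollary}
Let $k=n$, and set $G=\left[\begin{smallmatrix}A\\C^{\eta*}\end{smallmatrix}\right]$ and $H=\left[\begin{smallmatrix}B\\D^{\eta*}\end{smallmatrix}\right]$ over $\HH_p$. Then \eqref{sys} has a solution $X=X^{\eta*}$ if and only if $(G,H,G^{\eta*},H^{\eta*})$ satisfies Theorem \ref{thA}\textup{(3)}. These solutions are the matrices $(Y+Y^{\eta*})/2$, where $Y$ is given by \eqref{gen} for this quadruple.
\end{corollary}

\begin{proof}
For $X=X^{\eta*}$, the system \eqref{sys} is equivalent to $GX=H$, and then $XG^{\eta*}=H^{\eta*}$. Conversely, $GY=H$ and $YG^{\eta*}=H^{\eta*}$ imply $G(Y+Y^{\eta*})=2H$.
\end{proof}

\subsection{Prescribed ranks at higher orders}

Fix $p$. In the following two problems, $A,B,C,D$ have rational coordinates, and solutions are sought over $\HH_p$.
\begin{itemize}
\item $\mathrm{Smith}_p$: given $t_1,\dots,t_p$, does \eqref{sys} have a solution with $\rho_j(X)=t_j$ for all $j$?
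\item $\mathrm{Rank}_p$: given $0\le t\le k$, does \eqref{sys} have a solution with $\rho_p(X)\le t$?
\end{itemize}

\begin{theorem}\label{thC}
\leavevmode
\begin{enumerate}
\item $\mathrm{Smith}_p$ is in \textup{RP} for $p\le4$. It is \textup{NP}-hard under Turing reductions for every $p\ge5$.
\item $\mathrm{Rank}_p$ is in \textup{RP} for $p\le5$. It is \textup{NP}-hard for every $p\ge6$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1. The algorithm.} Compute a rational solution $X^\circ$, and reject if there is none. Let $K=\ker A$, and let $\pi$ be the projection of $\HH_p^k$ onto $Q=\HH_p^k/C\HH_p^l$. The solutions are the matrices $X^\circ-Y\pi$ with $Y\in\operatorname{Hom}(Q,K)$.

The module $\ker X$ has $k-\rho_j(X)$ cyclic summands of length at least $j$. So $\mathrm{Rank}_p$ asks that $\ker X$ contain a copy of $S_0=\HH_p^{k-t}$. Likewise $\mathrm{Smith}_p$ asks that $\ker X$ be isomorphic to a module $S_0$ determined by the $t_j$; we reject if no module fits these numbers.

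If $J:S_0\to\HH_p^k$ is an embedding, then $\pi J$ lies in class (a) or (b) of Lemma \ref{fin}, respectively. List all direct sums $\sigma:S\to Q'$ of the indecomposables of that class with $S\cong S_0$ and $\dim Q'=\dim Q$. There are polynomially many, since the number of indecomposables is a constant and each multiplicity is $O(k)$. For each $\sigma$, consider the real vector space of triples of homomorphisms $J:S\to\HH_p^k$, $g:Q'\to Q$, $Y':Q'\to K$ such that
\begin{equation}\label{lin}
\pi J=g\sigma,\qquad X^\circ J=Y'\sigma.
\end{equation}
If $g$ is bijective, then $X=X^\circ-Y'g^{-1}\pi$ is a solution with $XJ=0$. Call the triple good if $g$ and $J$ are injective and, in the case of $\mathrm{Smith}_p$, also $\dim\ker X\le\dim S$. A good triple gives a solution of the required kind. Conversely, such a solution $X^\circ-Y\pi$ gives a good triple $(J,g,Yg)$ for the listed $\sigma$ isomorphic to $\pi J$.

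A basis of the space \eqref{lin} is computable in polynomial time over the fixed number field of Lemma \ref{fin}. Suppose a good triple exists. Represent the maps by real matrices, and multiply $\det g$ by suitable minors of $J$ and of $(\det g)X$. This gives a nonzero polynomial of degree $O(k^2)$ on the space, all of whose nonzeros are good. By the Schwartz--Zippel lemma \cite{Sch}, a random combination of the basis, with integer coefficients from a range of size $O(k^2)$, is good with probability at least $1/2$. We test one such combination for each $\sigma$ and accept only if one is good. This proves both RP statements.

\textbf{Part 2. A hard subspace problem.} Three-dimensional matching is NP-complete \cite{Karp}. It asks whether, among given triples $\tau_1,\dots,\tau_\nu\in\{1,\dots,q\}^3$, there are $q$ of which no two agree in any coordinate. Put $N=3\nu$ and $d=3q$. Let $\Delta$ be the direct sum of the upper triangular $3\times3$ Jordan blocks with eigenvalues $1,\dots,\nu$, in the basis $e_{i,a}$ ($1\le i\le\nu$, $1\le a\le3$). Let $\Gamma$ be the $d\times N$ matrix sending $e_{i,a}$ to the basis vector indexed by $(a,\tau_i(a))$. We claim that a matching exists if and only if
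\begin{equation}\label{star}
\text{$\Gamma$ is injective on some $d$-dimensional $\Delta$-invariant subspace $\mathcal H\subseteq\HH^N$.}
\end{equation}

The spectral projections of $\Delta$ are real polynomials in $\Delta$. So the invariant subspaces are the spans of the sets $\{e_{i,a}:i\in I_a\}$ with $I_1\supseteq I_2\supseteq I_3$. The map $\Gamma$ sends such a span bijectively onto $\HH^d$ exactly when $i\mapsto\tau_i(a)$ is a bijection $I_a\to\{1,\dots,q\}$ for each $a$. This forces $I_1=I_2=I_3$, and the claim follows.

\textbf{Part 3. Encoding unknown blocks.} Let $M(Z)$ be a block matrix with block rows and columns numbered from $0$. Suppose that its first diagonal blocks are unknown quaternion matrices $Z_0,\dots,Z_b$, where $2b\le p$, and that all other blocks are constant integer matrices. Give each block row and column a nonnegative integer weight, so that row $g$ and column $g$ have weight $g$ for $g\le b$. Assume that the two weights of every constant block have sum less than $p$.

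Let $U$ and $V$ be the diagonal matrices with entries $\epsilon^{\text{weight}}$ for the rows and for the columns. Let $A$ and $C$ be block diagonal, with $g$th block $\epsilon^{p-2g}I$ for $g\le b$ and $I$ otherwise. Put $X^\circ=UM(0)V$, $B=AX^\circ$ and $D=X^\circ C$. Then $X$ solves \eqref{sys} exactly when block $(g,h)$ of $X-X^\circ$ is divisible by $\epsilon^{2\max\{g,h\}}$ for $g,h\le b$, and the other blocks vanish. We need two facts.
\begin{enumerate}
\item[(i)] For every $Z$, the matrix $UM(Z)V$ is a solution of rank at most $r(M(Z))$.
\item[(ii)] For every solution $X$ there is $Z$ with $r(M(Z))\le\rho_p(X)$. If $2g<p$, then $Z_g$ is the coefficient of $\epsilon^{2g}$ in block $(g,g)$ of $X$.
\end{enumerate}
Fact (i) is clear. For (ii), factor $X$ through $\HH_p^{\rho_p(X)}$ and lift both factors to $\Lambda$. Their product $\hat X$ has rank at most $\rho_p(X)$ over the skew field $\HH((\epsilon))$. Since $2\max\{g,h\}>g+h$ for $g\ne h$, the matrix $U^{-1}\hat XV^{-1}$ has entries in $\Lambda$, and its constant term has the form $M(Z)$. A square submatrix with invertible constant term is invertible. Hence $r(M(Z))\le\rho_p(X)$.

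\textbf{Part 4. $\mathrm{Rank}_p$ for $p\ge6$.} We use the classical encoding of an operator by four subspaces \cite{GP}. Put $F_0=[I\ \ 0]$, $F_1=[0\ \ I]$, $F_2=[I\ \ I]$ and $F_3=[\Delta\ \ I]$. Let $F$ and $G$ be the block columns formed by the $F_g$ and by the $\Gamma F_g$. Take
\[
M(Z)=\mat{\diag(Z_0,Z_1,Z_2,Z_3)&-F\\ I_{4d}&-G},\qquad Z_g\in\HH^{N\times d},
\]
with row and column weights $0,1,2,3,0$. By (i) and (ii), a solution of rank at most $2N+2d$ exists exactly when some $M(Z)$ has nullity at least $2d$. Equivalently, there are $Z$ and a $2d$-dimensional subspace $\mathcal S\subseteq\HH^{2N}$ on which $Z_g\Gamma F_g=F_g$ for all $g$.

In that case $\Gamma$ is injective on each $F_g\mathcal S$, so $\dim F_g\mathcal S\le d$. The cases $g=0,1$ give $\mathcal S=\mathcal H\oplus\mathcal H'$ with both summands of dimension $d$. Then $g=2$ gives $\mathcal H'=\mathcal H$, and $g=3$ gives $\Delta\mathcal H\subseteq\mathcal H$. So \eqref{star} holds. Conversely, under \eqref{star} take $\mathcal S=\mathcal H\oplus\mathcal H$ and $Z_g=(\Gamma|_{\mathcal H})^{-1}$.

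\textbf{Part 5. $\mathrm{Smith}_p$ for $p\ge5$.} Take
\[
M(Z)=\mat{Z_0&0&-I_N&0\\ 0&Z_1&-I_N&I_N-\Delta\\ -I_d&I_d&0&\Gamma-\Gamma\Delta\\ 0&I_d&0&-\Gamma\Delta\\ 0&0&I_N&-I_N},
\]
with row weights $0,1,1,2,2$ and column weights $0,1,1,2$. Let $M'(Z)$ consist of its first three block rows and columns. Solving for the kernels gives
\[
\ker M'(Z)\cong\ker(Z_0-Z_1),\qquad \ker M(Z)\cong\mathcal H_Z:=\{x:Z_0\Gamma x=x,\ Z_1\Gamma\Delta x=\Delta x\}.
\]
We claim that \eqref{star} holds if and only if some solution satisfies
\begin{equation}\label{two}
\rho_3(X)\le N+d,\qquad \rho_p(X)\le2N+d.
\end{equation}

Under \eqref{star}, take $Z_0=Z_1=(\Gamma|_{\mathcal H})^{-1}$ and $X=UM(Z)V$. Both kernels have dimension at least $d$. Modulo $\epsilon^3$, all blocks of $X$ outside the position of $M'$ vanish. So \eqref{two} holds.

Conversely, assume \eqref{two}. The submatrix of $X$ in the position of $M'$, reduced modulo $\epsilon^3$, solves the system of order $3$ built from $M'$. Apply (ii) to this submatrix and to $X$. Both applications give the same $Z_0,Z_1$. The first gives $r(M'(Z))\le N+d$, so $Z_0=Z_1$. The second gives $\dim\mathcal H_Z\ge d$. Now $\mathcal H_Z+\Delta\mathcal H_Z\subseteq\Col(Z_0)$, which has dimension at most $d$. Hence $\mathcal H_Z$ satisfies \eqref{star}.

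For fixed $p$, only polynomially many Smith forms satisfy \eqref{two}. Asking $\mathrm{Smith}_p$ about each of them decides whether a matching exists.
\end{proof}

\section{\textbf{Numerical example}}

\begin{example}\label{ex}
Take $p=2$ and
\[
A=\mat{\mathbf i&0&0\\0&\mathbf j\epsilon&0},\quad B=\mat{0&0&\mathbf k\epsilon\\0&0&0},\quad C=\mat{\mathbf j&0\\0&\mathbf i\epsilon\\0&0},\quad D=\mat{0&0\\0&0\\-\mathbf i\epsilon&0}.
\]
Here $AD=BC=0$ and $\Omega=0$, and all four ranks in \eqref{c1} equal $3$. Both lists of exponents $\alpha_i$ and $\gamma_h$ are $(0,1,2)$. By Theorem \ref{thA} the system is consistent, with five quaternion parameters:
\[
X=\mat{0&0&\mathbf j\epsilon\\0&a\epsilon&b\epsilon\\ \mathbf k\epsilon&c\epsilon&z+d\epsilon},\qquad a,b,c,d,z\in\HH.
\]

In Theorem \ref{thB} we have $r(\tilde A)=r(\tilde C)=2$ and $r(E)=r(F)=1$, while $\tilde B$, $\tilde D$, $\tilde AE$, $F\tilde C$ and $\mu$ vanish. Thus $0\le s\le1$, $u_\pm(s)=v_\pm(s)=1-s$ and $2-s\le t\le3-s$. The attainable pairs are
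\[
(s,t)=(0,2),\ (0,3),\ (1,1),\ (1,2).
\]
This agrees with a direct computation. If $z=0$, the rank is $2$ for $a=0$ and $3$ otherwise. If $z\ne0$, it is $1$ for $a=0$ and $2$ otherwise. In particular, no solution minimizes both ranks.

Mitra's expression $\rho_2(B)+\rho_2(D)-\rho_2(AD)$ equals $2$ here, although the least rank is $1$. It can also be too small. For $A=C^{\mathsf T}=[1\ \ 0]$ and $B=D^{\mathsf T}=[\epsilon\ \ 1]$ it equals $1$, but every solution is an invertible $2\times2$ matrix.
\end{example}

\section{\textbf{Conclusion}}

We have solved \eqref{sys} over $\HH_p$ for every $p$, and for dual quaternions we have found all pairs of ranks that its solutions attain. Extremal ranks and $\eta$-Hermitian solutions follow as applications. Prescribing the Smith form becomes NP-hard at order five, and minimizing the rank at order six. For Smith forms at orders three and four, and for the least rank at orders three to five, we have given randomized algorithms only. We leave open whether deterministic polynomial-time criteria like Theorem \ref{thB} exist in these cases.

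\end{document}
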